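# The Cost of Minimizing the Expected Residual of a Stochastic Vector Variational Inequality

Claude

*Autonomous unpublished manuscript*

We ask how many convex programs are needed to minimize, to accuracy $\varepsilon$, the expected regularized gap function of a stochastic vector variational inequality with $p\ge2$ criteria on a compact convex subset of $\mathbb R^n$. We assume a gradient bound $L$, a diameter bound $D$, and a convexity condition of modulus $\sigma\ge0$ under which the problem with one criterion is convex. Let $k=\min\{L^2/(\sigma\varepsilon),L^2D^2/\varepsilon^2\}$. For $n\ge3$ and $k$ above an absolute constant, the logarithm of the worst-case number of convex programs is $n\log(1+k\min\{\log_2p,n\}/n)$, up to absolute constant factors. In high dimension the number is therefore $p$ raised to a power of order $k$. The upper bound comes from a stochastic gradient method that branches over the criteria. We also prove that deciding whether the optimal value is zero is NP-complete for two criteria, two scenarios, identity Jacobians, and a polytope.

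## 1. Introduction

The vector variational inequality (VVI for short) goes back to Giannessi and describes equilibria with several criteria (see [1]). Gap functions turn it into an optimization problem. Starting from the regularized gap function of Fukushima [2], Ma, Huang, Wu, and O'Regan [3] obtained a gap function for VVI by minimizing over all weightings of the criteria (see also [4]). They showed that, when the Jacobians are positive definite, every stationary point of this function is a global minimizer.

For random data, Chen and Fukushima [5] introduced expected residual minimization (ERM). Agdeppa, Yamashita, and Fukushima [6] showed that the ERM problem of a scalar affine variational inequality is convex if the matrices are uniformly positive definite and the regularization is small. The ERM model of the stochastic VVI (SVVI) in [3] chooses the weights separately in each scenario, and the convergence theorem there assumes that the sampled problems are solved globally. Convergence results for related models appear in [7, 8].

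The two parts of [3] thus leave a question between them. With one scenario, a stationary point is enough. With one criterion, under the condition of [6], one convex program is enough. *How many convex programs are needed when there are several of each?*

In this paper, we answer this question up to a constant factor in the exponent, for bounded problems satisfying the natural extension of that condition, in dimension at least three and for small $\varepsilon$. Averaging does create nonglobal local minimizers. A grid search then has a cost exponential in the dimension, and enumeration of the weights has a cost exponential in the number of scenarios. We show that neither dependence is necessary. For fixed bounds on the data, $p^{O(1/\varepsilon)}$ convex programs suffice if the modulus of convexity is positive, and $p^{O(1/\varepsilon^2)}$ suffice if it is zero. Both exponents have the optimal order in high dimension. These lower bounds use no complexity hypothesis and hold even when every Jacobian is the same multiple of the identity. We have not tried to optimize the constants.

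The closest work outside variational inequalities concerns sums of pointwise minima of finitely many convex functions. Minimizing such sums is NP-hard [9], and global, local, and initialization methods are studied in [10, 11]. Enumerating the possible labels along a short computation is a known device in clustering [12, 13]. Park, Şimşekli, and Erdogdu [14] enumerate the pieces visited by stochastic gradient descent in order to prove generalization bounds. We apply this device to the ERM problem, where the minimum runs over a continuum of weights. Our lower bounds adapt the idea of hiding a point just outside a known convex body, used for the approximation of radii in [15]. We are not aware of earlier bounds on the global computational complexity of the model in [3].

Section 2 fixes the problem class and the measure of cost. In Section 3, the branching method is constructed and the upper bound is proved. In Section 4, the matching lower bound is given. Section 5 treats finitely many scenarios, as in sample average approximation. It contains a lower bound for two scenarios, a conditional lower bound on running time, and the NP-completeness result.

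## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\operatorname{Proj}_K$ for the Euclidean projection onto a nonempty compact convex set $K\subset\mathbb R^n$. Let $G$ be symmetric positive definite, $|x|_G^2:=\langle x,Gx\rangle$, and $B:=\{\xi\in\mathbb R^p_+:\sum_j\xi_j=1\}$. Let $(\Omega,\mathcal F,P)$ be a probability space, and let $F_j:\mathbb R^n\times\Omega\to\mathbb R^n$ $(j=1,\dots,p)$ be continuously differentiable in $x$ and measurable in $\omega$. The VVI of scenario $\omega$ asks for $x\in K$ with

$$\big(\langle F_j(x,\omega),y-x\rangle\big)_{j=1}^p\notin-\operatorname{int}\mathbb R^p_+,\qquad\forall y\in K.\tag{1}$$

Define

$$\ell_j(x,y,\omega):=\langle F_j(x,\omega),x-y\rangle-\tfrac12|x-y|_G^2,\tag{2}$$

$$\varphi_\xi(x,\omega):=\max_{y\in K}\sum_{j=1}^p\xi_j\ell_j(x,y,\omega),\qquad\psi(x,\omega):=\min_{\xi\in B}\varphi_\xi(x,\omega).\tag{3}$$

**Lemma 1** (see [3, Lemma 7 and Theorem 8]). *A point $x\in K$ solves (1) iff it solves the scalar variational inequality of $\sum_j\xi_jF_j(\cdot,\omega)$ on $K$ for some $\xi\in B$. Moreover, $\psi(x,\omega)\ge0$ on $K$, with equality iff $x$ solves (1).*

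The ERM problem of [3] is

$$\min_{x\in K}\Theta(x):=\mathbb E[\psi(x,\omega)].\tag{4}$$

Its optimal value is denoted by $\Theta^*$. An *$\varepsilon$-solution* is a point $x\in K$ with $\Theta(x)\le\Theta^*+\varepsilon$. By the minimax theorem,

$$\psi(x,\omega)=\max_{y\in K}\min_{1\le j\le p}\ell_j(x,y,\omega).\tag{5}$$

The inner minimum is strongly concave in $y$, so it has a unique maximizer $H(x,\omega)$. Both $H$ and $\psi$ depend continuously on $(x,F_1(x,\omega),\dots,F_p(x,\omega))$ and are therefore measurable.

*Definition 2.* The class $\mathcal P(n,p,\sigma,L,D)$ consists of the problems (4) such that $\operatorname{diam}K\le D$ and, for all $j$, all $\omega$, and all $x,y,z\in K$,

$$\begin{gathered}|\nabla_x\ell_j(x,y,\omega)|\le L,\\ \ell_j(z,y,\omega)\ge\ell_j(x,y,\omega)+\langle\nabla_x\ell_j(x,y,\omega),z-x\rangle+\tfrac\sigma2|z-x|^2.\end{gathered}\tag{6}$$

For $F_j(x,\omega)=M_j(\omega)x-q_j(\omega)$, the second condition holds whenever $M_j+M_j^T-G\succeq\sigma I$. It can thus be met by taking $G$ small if the matrices are uniformly positive definite, as in [6].

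We assume $\sigma\ge0$ except in Lemma 7 and Remark 12, and a quotient with denominator zero is read as $+\infty$. By (5) and (6), $\psi(\cdot,\omega)$ is $L$-Lipschitz on $K$, so (4) has a minimizer. From $\ell_j(y,y,\omega)=0$, and from adding two copies of the second inequality in (6), we get

$$0\le\psi(x,\omega)\le L\operatorname{diam}K\quad(x\in K),\qquad\sigma\operatorname{diam}K\le2L.\tag{7}$$

*Definition 3.* An algorithm knows $F_j$, $P$, $G$, and the parameters of the class, and it may randomize. It accesses $K$ through *calls*. In one call it chooses any strongly convex function $f:\mathbb R^n\to\mathbb R$ and receives the minimizer of $f$ on $K$. We denote by $\mathcal N(\varepsilon)$ the least $Q$ such that some algorithm making at most $Q$ calls returns an $\varepsilon$-solution with probability at least $2/3$ on every problem in $\mathcal P(n,p,\sigma,L,D)$.

A projection costs one call, and so does an evaluation of $H(x,\omega)$ and $\psi(x,\omega)$. The results will be expressed through

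$$k:=\min\Big\{\frac{L^2}{\sigma\varepsilon},\frac{L^2D^2}{\varepsilon^2}\Big\},\qquad b:=\min\{\log_2p,n\},\qquad\Lambda:=\Big(1+\frac{kb}n\Big)^n.\tag{8}$$

For $p\ge2$ and $k\ge1$, Bernoulli's inequality and the bounds $2^{\min\{s,1\}}\le1+s\le e^s$ $(s\ge0)$ give

$$\max\{1+k,\ 2^{\min\{kb,n\}}\}\le\Lambda\le e^{kb}\le p^{2k}.\tag{9}$$

## 3. A Branching Gradient Method for ERM and Its Properties

In this section, we bound $\mathcal N(\varepsilon)$ from above. Let

$$g_j(x,\omega):=\nabla_x\ell_j(x,y,\omega)\big|_{y=H(x,\omega)},\qquad j=1,\dots,p.$$

Although $\psi$ is not convex, one of these $p$ vectors acts as a subgradient toward any prescribed point. This is a support inequality of the min type studied in abstract convexity [16].

**Lemma 4.** *Under (6), for all $x,z\in K$ and all $\omega$,*

$$\psi(z,\omega)\ge\psi(x,\omega)+\min_j\langle g_j(x,\omega),z-x\rangle+\tfrac\sigma2|z-x|^2.\tag{10}$$

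*Proof.* Put $y=H(x,\omega)$. By (5), $\psi(z,\omega)\ge\min_j\ell_j(z,y,\omega)$, while $\ell_j(x,y,\omega)\ge\psi(x,\omega)$ for every $j$. Now apply (6) to each $\ell_j$. □

Since the useful index is unknown, we try all of them. Given $x_1\in K$, an integer $T\ge1$, and step sizes $\eta_i>0$, draw independent samples $\omega_1,\dots,\omega_{T-1}$. The *tree* $\mathcal T(x_1)$ consists of all points $x_1,\dots,x_T$ generated by

$$x_{i+1}=\operatorname{Proj}_K\big(x_i-\eta_ig_{j_i}(x_i,\omega_i)\big),\tag{11}$$

for all choices of $j_1,\dots,j_{T-1}$. For $p\ge2$ it has at most $2p^{T-1}$ nodes, each costing at most two calls. Along one branch, the classical estimates for stochastic subgradient methods [17, 18] apply.

**Lemma 5.** *Assume (6), and let $x^*$ solve (4).*

*(i) If $\sigma>0$ and $\eta_i=2/(\sigma(i+1))$, then*
$$\mathbb E\min_{x\in\mathcal T(x_1)}|x-x^*|^2\le\frac{4L^2}{\sigma^2T}.$$

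*(ii) If $|x_1-x^*|\le\rho$ and $\eta_i=\rho/(L\sqrt T)$, then*
$$\mathbb E\min_{x\in\mathcal T(x_1)}\Theta(x)-\Theta^*\le\frac{L\rho}{\sqrt T}.$$

*Proof.* Follow the branch on which $j_i$ is the smallest index minimizing $\langle g_j(x_i,\omega_i),x^*-x_i\rangle$. For the analysis only, extend it by one step. On this branch, $x_i$ is independent of $\omega_i$. Put $e_i=\mathbb E|x_i-x^*|^2$ and $\Delta_i=\mathbb E\Theta(x_i)-\Theta^*\ge0$. Nonexpansiveness of the projection and Lemma 4 give

$$e_{i+1}\le(1-\sigma\eta_i)e_i-2\eta_i\Delta_i+\eta_i^2L^2.\tag{12}$$

In case (i), it follows that $i(i+1)e_{i+1}\le(i-1)ie_i+4L^2/\sigma^2$. Summing over $i<T$ proves the assertion for $T\ge2$, and (7) proves it for $T=1$.

In case (ii), summing (12) over $i\le T$ gives $2\eta_1\sum_i\Delta_i\le2\rho^2$. Hence $T^{-1}\sum_i\Delta_i\le L\rho/\sqrt T$, which implies the assertion. □

To obtain the right bound in low dimension as well, we place a covering step between two rounds of branching. Set

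$$T:=\min\{\lceil1024k\rceil,\lceil n/b\rceil\},\qquad R:=\min\Big\{D,\frac{8L}{\sigma\sqrt T}\Big\},\qquad\rho:=\frac{\varepsilon\sqrt T}{32L}.$$

The method has four steps, and each step that samples uses fresh samples.

1. Obtain a point $x_1\in K$ by one call. If $R=D$, let $X_1=\{x_1\}$. Otherwise let $X_1=\mathcal T(x_1)$, with the step sizes of Lemma 5(i).
2. If $R\le\rho$, let $X_2=X_1$. Otherwise cover the ball of radius $R$ about each point of $X_1$ by at most $(3R/\rho)^n$ balls of radius $\rho$. Let $X_2$ consist of the projections of their centers onto $K$.
3. Let $X_3=\bigcup_{x\in X_2}\mathcal T(x)$, with the step sizes of Lemma 5(ii).
4. Draw $J=\lceil32k^2\ln(16|X_3|)\rceil$ samples, and return a point of $X_3$ minimizing the sample average of $\psi$.

**Theorem 6.** *There is an absolute constant $C$ with the following property. If $p\ge2$, $\sigma\ge0$, and $k\ge1$, then on every problem in $\mathcal P(n,p,\sigma,L,D)$ the method makes at most $\Lambda^C$ calls and returns an $\varepsilon$-solution with probability at least $3/4$.*

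*Proof.* Fix a solution $x^*$ of (4). By Lemma 5(i) and Markov's inequality, $X_1$ contains a point within $R$ of $x^*$, except with probability $1/16$. In that case $X_2$ contains a point within $\rho$ of $x^*$. Since $L\rho/\sqrt T=\varepsilon/32$, Lemma 5(ii) shows that $X_3$ then contains an $(\varepsilon/2)$-solution, except with conditional probability $1/16$.

By (7) and $k\ge1$, we have $0\le\psi\le2k\varepsilon$, whichever term attains the minimum in the definition of $k$. By Hoeffding's inequality, all sample averages in Step 4 are within $\varepsilon/4$ of their expectations, except with probability

$$2|X_3|e^{-J/(32k^2)}\le1/8.$$

This proves the assertion on accuracy.

It remains to count the calls. If $b=n$, then $T=1$, so $p^{T-1}=2^{b(T-1)}$ in every case. Since $b(T-1)\le\min\{1024kb,n\}$, (9) gives $p^{T-1}\le\Lambda^{1024}$. Furthermore,

$$\frac R\rho=\min\Big\{\frac{32LD}{\varepsilon\sqrt T},\frac{256L^2}{\sigma\varepsilon T}\Big\}\le\max\Big\{1,\frac{1024k}T\Big\}.$$

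If $R>\rho$, then $T<1024k$, and so $T=\lceil n/b\rceil$. In this case Bernoulli's inequality gives

$$(3R/\rho)^n\le(3072kb/n)^n\le\Lambda^{3072}.$$

Thus each of the first three steps produces at most $4\Lambda^{5120}$ points, counted with repetition, at no more than two calls each. Step 4 costs $J|X_3|$ calls. As $\Lambda\ge1+k\ge2$, the total is at most a fixed power of $\Lambda$. □

## 4. Lower Bounds for ERM

In this section, we show that Theorem 6 is optimal up to the constant $C$. We begin with a family of problems whose gap function can be computed. Write $x=(u,t)\in\mathbb R^{n-1}\times\mathbb R$, and let

$$\widehat K:=\{(u,t):|u|+|t|\le1\}.$$

**Lemma 7.** *Let $K\subset\widehat K$ be a compact convex set containing $(0,\pm1)$. Let $-1\le\sigma\le1$, $G=\operatorname{diag}((2-\sigma)I,1)$, and*

$$F_j(x,\omega)=x-\big(a_j(\omega),4\tau(\omega)\big),\tag{13}$$

*where $|a_j|\le1$ and $\tau=\pm1$ with equal probabilities. Then the problem belongs to $\mathcal P(n,p,\sigma,7,2)$, and on $K$*

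$$\Theta(u,t)=\tfrac72+\tfrac\sigma2|u|^2+\tfrac12t^2-\mathbb E\max_j\langle a_j,u\rangle.\tag{14}$$

*Proof.* For $y=(u',t')$, expanding (2) gives

$$\begin{aligned}\ell_j={}&\tfrac\sigma2|u|^2-\langle a_j,u\rangle+\tfrac12t^2-4\tau t\\&+\langle a_j+(1-\sigma)u,u'\rangle-\tfrac{2-\sigma}2|u'|^2+4\tau t'-\tfrac12t'^2.\end{aligned}$$

The Hessian in $x$ is $\operatorname{diag}(\sigma I,1)$. The two components of the gradient in $x$ have norms at most $4$ and $5$. This gives (6), and clearly $\operatorname{diam}K\le2$.

The gradient in $y$ at $(0,\tau)$ is $(a_j+(1-\sigma)u,3\tau)$. For $y\in\widehat K$, its inner product with $y-(0,\tau)$ is at most $3|u'|+3|t'|-3\le0$. Hence $(0,\tau)$ maximizes every $\ell_j(x,\cdot,\omega)$. Substituting this point in (5) and taking expectations gives (14). □

*Example 8.* Take $n=p=2$, $\sigma=1$, $K=\widehat K$, $a_1=1/2$, and $a_2=-1/4$. There are two scenarios, and

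$$\Theta(x)=\tfrac72+\tfrac12|x|^2-\max\{u/2,-u/4\}.$$

The point $(-1/4,0)$ is a strict local minimizer, while the value at $(1/2,0)$ is smaller. So the conclusion of [3, Corollary 11] does not extend to (4).

Formula (14) does not involve $K$. We may therefore attach a good point to $K$ without changing the objective. The next lemma, a form of the argument in [15], says that such a point is hard to find.

**Lemma 9.** *Let $K_0$ be a nonempty compact convex set and $v$ a random point such that*

$$\operatorname{Prob}\Big(\langle d,v\rangle>\max_{x\in K_0}\langle d,x\rangle\Big)\le\mu,\qquad\forall d\in\mathbb R^n.\tag{15}$$

*Put $K_v=\operatorname{conv}(K_0\cup\{v\})$. Suppose that an algorithm whose other data do not depend on $v$ makes at most $Q$ calls on $K_v$ and returns a point of $K_v\setminus K_0$ with probability at least $2/3$. Then $Q+1\ge2/(3\mu)$.*

*Proof.* Fix the random choices of the algorithm and run it on $K_0$ for at most $Q$ calls. Let $f_i$ be the functions submitted and $x_i$ the answers. By optimality, there are $d_i\in-\partial f_i(x_i)$ with $\langle d_i,x_i\rangle=\max_{K_0}\langle d_i,\cdot\rangle$. If the run has an output $\hat x\notin K_0$, choose $d_0$ with $\langle d_0,\hat x\rangle>\max_{K_0}\langle d_0,\cdot\rangle$. Otherwise put $d_0=0$.

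These vectors do not depend on $v$. Except with probability $(Q+1)\mu$, each $\langle d_i,\cdot\rangle$ therefore has the same maximum on $K_v$ as on $K_0$. Then $x_i$ also minimizes $f_i$ on $K_v$, so the two runs coincide. By the choice of $d_0$, the output is not in $K_v\setminus K_0$. Averaging over the random choices gives $2/3\le(Q+1)\mu$. □

We will use the following standard estimate. If $\theta$ is uniform on the unit sphere of $\mathbb R^m$, where $m\ge2$, and $0<\delta\le1$, then

$$\operatorname{Prob}\big(\langle d,\theta\rangle>(1-\delta)|d|\big)\le\tfrac12(2\delta)^{(m-1)/2}.\tag{16}$$

Indeed, for $d\ne0$ the probability is $V(\alpha)/(2V(\pi/2))$, where $\cos\alpha=1-\delta$ and $V(\alpha)=\int_0^\alpha\sin^{m-2}\phi\,d\phi$. The substitution $\sin\phi=s\sin\alpha$ gives $V(\alpha)\le V(\pi/2)\sin^{m-1}\alpha$, and $\sin^2\alpha\le2\delta$.

**Theorem 10.** *There are absolute constants $c,k_0>0$ such that $\mathcal N(\varepsilon)\ge\Lambda^c$ whenever $n\ge3$, $p\ge2$, $\sigma\ge0$, and $k\ge k_0$. The bound holds already for problems in which all Jacobians equal one constant positive multiple of the identity.*

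*Proof.* Let $A=112^4$ and $k_0=4A$. We first normalize the parameters. Replacing $D$ by $\min\{D,2L/(7\sigma)\}$ shrinks the class. It leaves $k$ unchanged, because $4k^2/49\ge k$. Next, for $s,h>0$, the substitution

$$(K,F_j,G)\mapsto\big(sK,\ (h/s)F_j(\cdot/s,\omega),\ hG/s^2\big)$$

changes $(\sigma,L,D,\varepsilon)$ into $(h\sigma/s^2,hL/s,sD,h\varepsilon)$ and preserves both $k$ and the number of calls. Hence we may assume that $L=7$, $D=2$, and $0\le\sigma\le1$.

Put

$$\beta=\min\{\lfloor\log_2p\rfloor,n-1\},\qquad m=\min\Big\{n-1,\Big\lfloor\frac{k\beta}{2A}\Big\rfloor\Big\},\qquad\gamma=\sqrt{\frac\beta{2m}},\qquad w=k\gamma^2.$$

Then $\beta\ge b/2$, $m\ge\max\{2,\beta\}$, and $w\ge A$. We regard $\mathbb R^m$ as a subspace of $\mathbb R^{n-1}$.

Let $s_1,\dots,s_p$ list, with repetitions if necessary, all vectors of $\mathbb R^m$ whose first $\beta$ entries are $\pm\beta^{-1/2}$ and whose other entries vanish. Let $O$ be a uniformly distributed orthogonal $m\times m$ matrix. For $u\in\mathbb R^m$ and $\theta$ uniform on the sphere,

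$$\mathbb E\max_j\langle Os_j,u\rangle=\sqrt\beta\,|u|\,\mathbb E|\theta_1|.$$

For a standard Gaussian vector $g$, we have $\mathbb E|\theta_1|=\mathbb E|g_1|/\mathbb E|g|\ge(2m)^{-1/2}$. So we can take $a_j=\lambda Os_j$ in Lemma 7, with a constant $\lambda\le1$, in such a way that

$$\Theta(u,t)=\tfrac72+\tfrac12t^2+\tfrac\sigma2|u|^2-\gamma|u|\qquad(u\in\mathbb R^m).$$

Let $r=\min\{1,\gamma/(2\sigma)\}$ and $\delta=4\varepsilon/(\gamma r)$. Since $1/\varepsilon\ge\sqrt k/14$ and $1/(\sigma\varepsilon)\ge k/49$,

$$\frac1{2\delta}=\min\Big\{\frac\gamma{8\varepsilon},\frac{\gamma^2}{16\sigma\varepsilon}\Big\}\ge\min\Big\{\frac{\sqrt w}{112},\frac w{784}\Big\}\ge w^{1/4}.\tag{17}$$

In particular, $\delta<1$. Define

$$K_0=\operatorname{conv}\big(\{(u,0):u\in\mathbb R^m,\ |u|\le(1-\delta)r\}\cup\{(0,\pm1)\}\big),\qquad v=(r\theta,0).\tag{18}$$

The function $s\mapsto\sigma s^2/2-\gamma s$ has derivative at most $-\gamma/2$ on $[0,r]$. Thus, for the problem on $K_v$, every $x\in K_0$ satisfies

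$$\Theta(x)\ge\Theta(v)+\gamma r\delta/2=\Theta(v)+2\varepsilon.$$

All $\varepsilon$-solutions therefore lie in $K_v\setminus K_0$. By (16) and (17), condition (15) holds with $\mu=\frac12w^{-m/16}$. Since $w^{m/16}\ge A^{1/8}>3$, Lemma 9 gives

$$\mathcal N(\varepsilon)\ge\tfrac43w^{m/16}-1\ge w^{m/16}.$$

If $m=n-1$, then $1+kb/n\le1+4w\le w^2$, so $w^{m/16}\ge\Lambda^{1/64}$. Otherwise $m\ge kb/(8A)$, and (9) gives $w^{m/16}\ge e^{kb/(128A)}\ge\Lambda^{1/(128A)}$. □

Theorems 6 and 10, together with (9), answer the question of Section 1.

**Corollary 11.** *Let $n\ge3$, $p\ge2$, $\sigma\ge0$, and $k\ge k_0$. Then*

$$cn\ln\Big(1+\frac{kb}n\Big)\le\ln\mathcal N(\varepsilon)\le Cn\ln\Big(1+\frac{kb}n\Big).$$

*In particular, $\mathcal N(\varepsilon)\le p^{2Ck}$ for every $n$, and $\mathcal N(\varepsilon)\ge p^{ck}$ for $n\ge k\log_2p$.*

*Remark 12.* The assumption $\sigma\ge0$ cannot be dropped from the dimension-free bound. Let $n\ge3$, and take $-1\le\sigma<0$ and $a_j=0$ in Lemma 7. In (18), take $m=n-1$, $r=1$, and $\delta=1/4$. Then $\Theta\ge\Theta(v)+7|\sigma|/32$ on $K_0$. By (16) and Lemma 9, accuracy $|\sigma|/5$ requires at least $2^{(n-2)/2}-1$ calls.

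## 5. SVVI with Finitely Many Scenarios

The proof of Theorem 10 uses a continuous distribution and a feasible set known only through calls. In this section, we show that the difficulty does not depend on either feature. Throughout, there are finitely many equally likely scenarios, and

$$G=I,\qquad F_j(x,\omega)=x-q_j(\omega).\tag{19}$$

With $q_\xi:=\sum_j\xi_jq_j$, we have

$$\varphi_\xi(x,\omega)=\tfrac12|x-q_\xi(\omega)|^2-\tfrac12\operatorname{dist}(q_\xi(\omega),K)^2.\tag{20}$$

If there is one scenario or one criterion, a single projection solves (4). We first show that, with many criteria, a second scenario is enough to produce an exponent of order $1/\varepsilon$.

**Theorem 13.** *Let $0<\varepsilon\le1/9$, $\kappa=\lfloor1/(9\varepsilon)\rfloor$, $p\ge2\kappa$, $\beta=\lfloor\log_2(p/\kappa)\rfloor$, and $n=\kappa\beta+\kappa+1$. An algorithm that finds an $\varepsilon$-solution with probability at least $2/3$ for all two-scenario problems (19) in $\mathcal P(n,p,1,6,3)$ needs at least $\frac23e^{\kappa\beta/8}-1$ calls. For small $\varepsilon$ and $p\ge\varepsilon^{-2}$, this is at least $p^{c'/\varepsilon}$ with an absolute constant $c'>0$.*

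*Proof.* Put $m=\kappa\beta$ and $\gamma=\kappa^{-1/2}$, and write $x=(u,t,z)\in\mathbb R^m\times\mathbb R\times\mathbb R^\kappa$. Split the coordinates of $u$ into $\kappa$ blocks of length $\beta$. For $i\le\kappa$ and $s\in\{\pm1\}^\beta$, let $a_{i,s}$ equal $s/\sqrt\beta$ on block $i$ and zero elsewhere. In scenario $\tau=\pm1$, use the points

$$q_{i,s}(\tau)=(a_{i,s},4\tau,\tau e_i),$$

where $e_i$ is the $i$th unit vector of $\mathbb R^\kappa$. Repeat some of them to obtain $p$ criteria.

Let $Z$ be the unit ball of $\mathbb R^\kappa$, let $\theta$ be uniform on $\{\pm m^{-1/2}\}^m$, and set

$$K_0=\operatorname{conv}\big(\{(u,0):|u|\le\gamma/2\}\cup\{(0,\pm1)\}\big)\times Z,\qquad v=(\gamma\theta,0,0).$$

Then $K_v\subset\widehat K\times Z$, with $\widehat K\subset\mathbb R^{m+1}$. Since $\nabla_x\ell_j=x-q_j$, the problem on $K_v$ belongs to the stated class.

For $\xi\in B$, write $q_\xi(\tau)=(a_\xi,4\tau,\tau w_\xi)$. Here $w_\xi$ is a probability vector, so $\gamma\le|w_\xi|\le1$. The blocks are orthogonal, so $|a_\xi|\le|w_\xi|$. The projection of $q_\xi(\tau)$ onto $\widehat K\times Z$ is $(0,\tau,\tau w_\xi)$, which lies in $K_0$. Hence (20) gives

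$$\varphi_\xi(x,\tau)=\tfrac72+\tfrac12|u|^2-\langle a_\xi,u\rangle+\tfrac12t^2-4\tau t+\tfrac12|z-\tau w_\xi|^2.\tag{21}$$

Let $x\in K_0$, let $\xi^+$ and $\xi^-$ be minimizing weights for the two scenarios, and let $\xi$ be their mean. Since $|z-w_{\xi^+}|^2+|z+w_{\xi^-}|^2\ge2|w_\xi|^2$,

$$\Theta(x)\ge\tfrac72+\tfrac12(|w_\xi|-|u|)^2\ge\tfrac72+\tfrac1{8\kappa}>\tfrac72+\varepsilon.$$

On the other hand, give weight $1/\kappa$ to the sign pattern of $\theta$ in each block. Then $a_\xi=\gamma\theta$ and $|w_\xi|=\gamma$, so (21) gives $\Theta(v)\le7/2$. Thus no point of $K_0$ is an $\varepsilon$-solution.

By Hoeffding's inequality, (15) holds with $\mu=e^{-m/8}$, and Lemma 9 gives the bound. Finally, $p\ge\varepsilon^{-2}$ implies $p/\kappa\ge9\sqrt p$, so $\beta\ge\frac12\log_2p$. □

We next consider running time when all data are explicit, under the following hypothesis.

**(E)** There are an integer $\Delta$ and a rational $\zeta>0$ such that no randomized algorithm with running time $O(2^{\zeta\nu})$ estimates, within $\zeta\nu$ and with probability at least $2/3$, the maximum cut of every graph with $\nu$ vertices and degrees at most $\Delta$.

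This hypothesis is unproved. It follows from the randomized Gap Exponential Time Hypothesis [19, 20] by the linear-size reductions of [21]. The proof below passes through norm maximization, whose hardness is classical [22].

**Theorem 14.** *Assume (E). There is $c''>0$ such that the following holds for every fixed $p\ge2$. No randomized algorithm finds $\varepsilon$-solutions, with probability at least $2/3$, of all problems (19) in $\bigcup_n\mathcal P(n,p,1,7,2)$ with $K=\widehat K$ and rational data, in time $p^{c''/\varepsilon}$ times a polynomial in the input length.*

*Proof.* Let $\beta=\lfloor\log_2p\rfloor$, and take a graph as in (E) with $\nu\ge\beta$ vertices. Orient its edges, and let $h_l$ be the signed incidence vector of vertex $l$. For $s\in\{\pm1\}^\nu$, the number $|\sum_ls_lh_l|^2$ is four times the size of the cut defined by $s$.

Divide the vertices into $\kappa=\lceil\nu/\beta\rceil$ groups of size at most $\beta$, and put $A=\lceil\sqrt{2\Delta\beta}\rceil$. A scenario consists of a group and a sign $\tau$. Its vectors $a_j$ in (13) are all the signed sums $A^{-1}\sum_ls_lh_l$ over that group, repeated if necessary. Each edge has two ends, so $|a_j|^2\le2\Delta\beta/A^2\le1$.

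Put $\bar a(s)=(\kappa A)^{-1}\sum_{l=1}^\nu s_lh_l$, which also has norm at most one. Lemma 7 with $\sigma=1$ gives

$$\Theta^*=\tfrac72+\min_s\min_{|u|\le1}\Big\{\tfrac12|u|^2-\langle\bar a(s),u\rangle\Big\}=\frac72-\frac{2\operatorname{maxcut}}{\kappa^2A^2}.$$

Take $\varepsilon=\zeta\beta/(16\Delta\nu)$. Since $\kappa\le2\nu/\beta$ and $A^2\le8\Delta\beta$, evaluating (14) at an $\varepsilon$-solution determines the maximum cut within $\varepsilon\kappa^2A^2/2\le\zeta\nu$. The input has length polynomial in $\nu$. For $c''=\zeta^2/(64\Delta)$, the bound $p\le2^{2\beta}$ gives $p^{c''/\varepsilon}\le2^{\zeta\nu/2}$. This contradicts (E). □

Finally, we treat the exact problem in the smallest case that one projection does not solve. By Lemma 1, for $p=2$ the solution set of a scenario is the projection onto $K$ of the segment $[q_1(\omega),q_2(\omega)]$. We make this curve run through all truth assignments, using a polytope of Klee–Minty type. Long parametric paths were used to encode hard problems by Disser and Skutella [23].

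**Theorem 15.** *Consider problems (19) with two criteria, two scenarios, rational data, and a polytope $K$ given by linear inequalities. It is NP-complete to decide whether $\Theta^*=0$, that is, whether (1) has a solution common to both scenarios. This remains true if the scenarios differ in only one coordinate of the points $q_j$.*

*Proof.* For membership in NP, guess the constraints active at a common solution $x$. The conditions that $x$ lies on this face, and that a point of each segment lies in $x$ plus the cone of active normals, form a linear system.

For hardness, take a 3-CNF formula with $\nu$ variables and $m$ clauses, and put $d=\nu+m$. We use coordinates $(x_0,\dots,x_d,z)$. To the two literals of variable $i$ assign the affine functions

$$\lambda_i^\pm(x)=\frac{1+x_i}4\pm\frac{x_{i-1}}2.$$

Let $\Sigma_l(x)$ be the sum of the functions assigned to the literals of clause $l$. Define

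$$f_i(x)=2|x_{i-1}|-1\quad(1\le i\le\nu),\qquad f_{\nu+l}(x)=\max\{0,2^{-\nu}-\Sigma_l(x)\}\quad(1\le l\le m).$$

Each $f_i$ is a maximum of two affine functions of $x_0,\dots,x_{i-1}$ and is $3$-Lipschitz in the maximum norm. Put $W(x)=m^{-1}\sum_lx_{\nu+l}$ and

$$K=\{(x,z):|x_0|\le1,\ \ f_i(x)\le x_i\le1\ (1\le i\le d),\ \ 0\le z\le W(x)\}.$$

For $i\le\nu$, the constraint $x_i\ge f_i(x)$ gives $\lambda_i^\pm(x)\ge\max\{\pm x_{i-1},0\}$, with equality if $x_i=f_i(x)$. By induction, whenever $x_0,\dots,x_{i-1}$ satisfy their constraints, they lie in $[-1,1]$ and so does $f_i(x)$, for every $i\le d$. For $|s|\le1$, let $X(s)$ be the vector defined by $X_0=s$ and $X_i=f_i(X)$.

First, we show that $W(X(s))=0$ for some $s$ iff the formula is satisfiable. If $W(X(s))=0$, every clause has a literal whose function is positive. Setting variable $i$ to true iff $X_{i-1}>0$ then satisfies the formula. Conversely, let signs $\epsilon_1,\dots,\epsilon_\nu$ describe a satisfying assignment. Put $X_\nu=0$ and $X_{i-1}=\epsilon_i(1+X_i)/2$ for $i=\nu,\dots,1$. These are the first coordinates of $X(s)$ for $s=X_0$. Backward induction gives $1-|X_i|\ge2^{i-\nu}$, and hence $\epsilon_iX_{i-1}\ge2^{-\nu}$. Thus $\Sigma_l\ge2^{-\nu}$ for every clause, and $W(X(s))=0$.

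Second, put $R_i=10^{d+1-i}$ and, for $\omega\in\{0,1\}$ and $j=1,2$,

$$q_j(\omega)=\big((-1)^jR_0,-R_1,\dots,-R_d,\omega\big).$$

Let $q=(q^0,\dots,q^d,\omega)$ lie on $[q_1(\omega),q_2(\omega)]$, and let $(x,z)=\operatorname{Proj}_K(q)$. Suppose that, for some $i\ge0$, we have $|q^i|=R_i$, that $x_l=f_l(x)$ for all $l>i$, and that $x_i$ can be moved toward $q^i$ by some $\delta>0$ within its own bounds.

Make this move, recompute $x_l=f_l(x)$ successively for $l>i$, and replace $z$ by $\min\{z,W(x)\}$. The new point lies in $K$. Coordinate $l$ changes by at most $3^{l-i}\delta$, and $z$ changes by at most $3^{d-i}\delta$. Half the squared distance to $q$ therefore changes by at most

$$\delta\Big(-(R_i-1)+\sum_{l>i}(R_l+1)3^{l-i}+3^{d-i}\Big)\le\delta R_i\Big(-0.9+1.1\cdot\frac37+0.1\Big)<0,$$

which is impossible.

Applying this to the largest $i\ge1$ with $x_i>f_i(x)$ shows that there is no such index. Hence $x=X(x_0)$. Applying it to $i=0$ shows that $x_0=(-1)^j$ at the endpoint $q_j(\omega)$. Since the projection is continuous, $x_0$ takes every value in $[-1,1]$ along the segment. Minimizing in $z$ gives $z=0$ for $\omega=0$ and $z=W(x)$ for $\omega=1$. So the two solution sets are

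$$\{(X(s),0):|s|\le1\}\qquad\text{and}\qquad\{(X(s),W(X(s))):|s|\le1\}.$$

They meet iff the formula is satisfiable, and all data have polynomial length. □

In particular, unless P = NP, the optimal value of (4) cannot be approximated within any multiplicative factor in polynomial time, even for two criteria and two scenarios. This is why accuracy is measured additively in Sections 3 and 4.
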